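# Linear Quadratic Control Is Vulnerable to Cost Manipulation That Outlives the Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Zhu showed that falsified cost signals can teach a Linear-Quadratic-Gaussian (LQG) agent a harmful policy. We ask which policies survive when the attacker leaves and the agent keeps learning from honest costs. A stabilizing survivor must be *self-confirming*: optimal for a false cost that equals the true cost along the closed loop. We describe all such policies by a Riccati equation. For a plant with $m$ inputs, those near the optimum form a manifold of dimension $m(m+1)/2$, and none of these moves the set point of a regulator.

Large falsifications behave differently. If the set point can be moved at all, it can be moved arbitrarily far. For one input, we give a necessary and sufficient condition: the discounted plant is stable and low-pass, and the input weight exceeds an explicit entropy threshold. For stable plants with several inputs and expensive control, displacement is possible exactly when some input direction is low-pass. If every direction is low-pass, every equilibrium can be imposed. The position of the vehicle studied by Huang and Zhu is immune to lasting displacement. Its velocity loop, with the same weights, can be locked at any speed.

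## I. Introduction

A controller that learns its cost from data can be misled by whoever supplies the data. Huang and Zhu [1] study which affine policies an attacker can make optimal by falsifying the cost of an LQG problem. In their experiment, a small change to a batch of costs sends a vehicle to a dangerous position.

A deployed agent continues to receive costs. Once the attacker is gone, these costs are honest, and the agent can refit its model. This paper asks whether refitting repairs the damage, and where the plant can be left if it does not.

Two features of the model in [1] shape the answer. The cost has no cross term between state and input, so a falsification that is invisible on the closed loop has only one free matrix. The policy has an offset, so the falsification can affect the set point. We show that a lasting offset requires an associated closed-loop matrix to have the eigenvalue $1/\gamma$, where $\gamma$ is the discount factor. Our main results, Theorems 2 and 3, determine which plants admit this resonance.

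**Related works:** Ma et al. [2] introduced cost poisoning of a batch LQ learner, and [1] gave perturbation bounds and feasibility conditions. Fotiadis et al. [3] deceive an LQ learner through the dynamics. These works concern the policy learned from the manipulated data.

The closest results are those of Wang, Xu and Wang [4] for linear bandits and Aguilar Escamilla et al. [5] for finite-horizon linear MDPs. They show that a sublinear-budget attack needs a false reward that agrees with the true one on the target, and they test a given target by a convex program. Our Theorem 4 is an LQG form of their principle. We go beyond such tests by solving for all targets at once and deciding from the plant whether any of them moves the set point.

The term self-confirming comes from Fudenberg and Levine [6]. In adaptive LQ control with known cost and unknown dynamics, the analogous limits were studied in [7], and Polderman [8] showed that they form a manifold. Our proofs use the classical link between Riccati solutions and spectral factors [9] and the concave-operator argument of [10]. The integral in our threshold is of the type used in minimum-entropy control [11].

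**Notation:** A prime is a transpose and $X^{\mathsf H}$ is a conjugate transpose. The symbols $\succ,\succeq$ refer to the definite order. A matrix is Schur if its spectral radius is below one. A star marks optimal quantities for the true cost, and a dagger marks falsified quantities.

**Organization of the paper:** Section II fixes the model. Section III describes the self-confirming policies and their set points. Section IV identifies them as the limits of learning. Section V treats the vehicle of [1]. Three lemmas are proved in the Appendix.

## II. LQG with General Quadratic Cost: Preliminaries

The plant and the true cost are
$$x_{t+1}=Ax_t+Bu_t+Cw_t,\qquad c(x,u)=x'Dx+d'x+r+u'Eu,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and the $w_t$ are independent standard Gaussian vectors. A parameter $\theta=(D,E,d,r)$ is *admissible* if $D\succ0$ and $E\succ0$.

**Assumption 1.** $(A,B)$ is controllable, $A$ is invertible, $B$ has rank $m$, and $C$ has rank $n$. The true parameter is admissible and $0<\gamma\le1$.

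We use the following standard facts [12]. For admissible $\theta$, the equation
$$V(x)+\ell=\min_u\{c(x,u)+\gamma V(Ax+Bu)\}\tag{1}$$
has exactly one solution with $V(x)=x'Px+h'x$, $P\succeq0$ and $\ell\in\mathbb R$. Its minimizer is the optimal policy $\mathrm{DLQG}(\theta)$, in the average-cost sense if $\gamma=1$. With $Y=\gamma B'PB$ and $W=(E+Y)^{-1}$, the solution is characterized by
$$P=D+\gamma A'PA-\gamma^2A'PBWB'PA,\tag{2}$$
$$h=d+\gamma\hat A'h,\qquad \hat A=A-\gamma BWB'PA,\tag{3}$$
and the policy is $x\mapsto-\gamma WB'(PAx+h/2)$. These objects are continuous in $\theta$, and $\sqrt\gamma\hat A$ is Schur.

Moreover, $x'Px$ is the least value of $\sum_t\gamma^t(x_t'Dx_t+u_t'Eu_t)$ over noise-free trajectories from $x$. Write $P(R)$ for the solution with the true $D$ and input weight $R\succ0$. This description shows that $P(R)$ is nondecreasing and concave in $R$. Put $P^*=P(E)$ and $Y^*=\gamma B'P^*B$.

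A policy $\pi(x)=Kx+k$ is *stabilizing* if $A+BK$ is Schur. For $\gamma<1$ optimality does not imply this, so we track it separately. An *equilibrium* is a pair with $\bar x=A\bar x+B\bar u$. The *set point* of a stabilizing policy is the unique equilibrium with $\bar u=\pi(\bar x)$.

**Definition 1.** A policy $\pi$ is *self-confirming* if there is an admissible $\theta^\dagger$, called a *certificate*, such that
$$\pi=\mathrm{DLQG}(\theta^\dagger),\qquad c^\dagger(x,\pi(x))=c(x,\pi(x))\quad\text{for all }x.$$

## III. LQG with Self-Confirming Cost Parameters

This section answers two questions.

1. Which policies are self-confirming?
2. When can a self-confirming policy have a wrong set point?

### A. Fundamental Limits

Fix a false input weight $E^\dagger\succ0$ and let $\Delta=E^\dagger-E$. For $P\succeq0$ and $Y=\gamma B'PB$, define
$$H=E+Y,\quad M=E^\dagger+Y,\quad N=2M-H,\quad W=2M^{-1}-M^{-1}HM^{-1}.\tag{4}$$
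Call $\pi(x)=Kx+k$ *consistent with* $E^\dagger$ if
$$\pi(x)=-\gamma M^{-1}B'(PAx+h/2),\tag{5}$$
where $P\succeq0$ and $h$ solve (2)–(3) with the true $D,d$ and the matrix $W$ of (4).

**Proposition 1.** A policy $\pi$ has a certificate with input weight $E^\dagger$ if and only if it is consistent with $E^\dagger$ and $K'\Delta K\prec D$. The certificate is
$$c^\dagger(x,u)=c(x,u)+u'\Delta u-\pi(x)'\Delta\pi(x).\tag{6}$$
For every consistent policy, $\sqrt\gamma(A+BK)$ is Schur and
$$P=D+K'EK+\gamma(A+BK)'P(A+BK)\succeq P^*.\tag{7}$$

*Proof.* The difference $c^\dagger-c$ is $u'\Delta u$ plus a function of $x$. Agreement along $\pi$ therefore forces (6), whose state weight is $D-K'\Delta K$.

By (1), $\pi$ is optimal for (6) exactly when, for some $V$ and $\ell$, the input $\pi(x)$ minimizes $u'E^\dagger u+\gamma V(Ax+Bu)$ and
$$V(x)+\ell=c(x,\pi(x))+\gamma V(Ax+B\pi(x)).\tag{8}$$
Let $g=\gamma B'(PAx+h/2)$. The first requirement is $\pi=-M^{-1}g$. The right side of (8) is then
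$$c(x,0)+\gamma V(Ax)+\pi'H\pi+2\pi'g=c(x,0)+\gamma V(Ax)-g'Wg.$$
Its quadratic and linear terms give (2) and (3), and its constant term defines $\ell$.

The quadratic part of (8) is also the equality in (7). Since $D\succ0$, Lyapunov's theorem shows that $\sqrt\gamma(A+BK)$ is Schur. Thus $x'Px$ is the true quadratic cost of the gain $K$, and $P\succeq P^*$. ∎

The condition $K'\Delta K\prec D$ is automatic if $E^\dagger\preceq E$. Also, whenever $N\succ0$, the relations $M=N-\Delta$ and $H=N-2\Delta$ give
$$W^{-1}=MN^{-1}M=R+Y,\qquad R=E+\Delta N^{-1}\Delta\succeq E.\tag{9}$$
In that case (2)–(3) are the ordinary LQG equations for $(D,R,d)$.

**Theorem 1.** Let $\mathcal E=\{E^\dagger\succ0:2E^\dagger\succ E-Y^*\}$. For each $E^\dagger\in\mathcal E$ there is exactly one consistent policy, and it satisfies
$$\pi=N^{-1}M\cdot\mathrm{DLQG}(D,R,d,r).$$
The map $E^\dagger\mapsto\pi$ is a homeomorphism of $\mathcal E$ onto its image. Near $\pi^*$, this image is exactly the set of self-confirming policies. That set is therefore locally a manifold of dimension $m(m+1)/2$, whatever the value of $n$.

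*Proof.* Let $N_0=2E^\dagger-E+Y^*\succ0$. By (7), every consistent policy has $N\succeq N_0$. So (9) applies, $P=P(R)$, the vector $h$ is determined, and the formula for $\pi$ follows.

Setting $J=N^{-1}$, consistent policies correspond to solutions $J\succ0$ of
$$J=\psi(J)^{-1},\qquad \psi(J)=2E^\dagger-E+\gamma B'P(E+\Delta J\Delta)B,$$
where $P(\cdot)$ is the map of Section II. On $J\succeq0$, the map $\psi$ is continuous, nondecreasing and concave, and $\psi(0)=N_0$.

Iterate $J_{i+1}=\psi(J_i)^{-1}$ from $J_0=0$. This iteration reverses order. Hence the even iterates increase to some $J_-\succ0$, the odd iterates decrease to some $J_+\succeq J_-$, and $\psi(J_\pm)=J_\mp^{-1}$. Every solution lies between $J_-$ and $J_+$.

Let $t\in(0,1]$ be maximal with $J_-\succeq tJ_+$. If $t<1$, then
$$J_+^{-1}=\psi(J_-)\succeq\psi(tJ_+)\succeq tJ_-^{-1}+(1-t)N_0\succ tJ_-^{-1}.$$
This gives $J_-\succ tJ_+$, contradicting maximality. So $J_-=J_+$, which proves existence and uniqueness. Uniqueness and the bound $J\preceq N_0^{-1}$ give continuity in $E^\dagger$.

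For any consistent policy, $K$ has rank $m$ by Assumption 1, and (5) gives
$$E^\dagger K=-\gamma B'P(A+BK).$$
By (7), $P$ is a continuous function of $K$. Hence so is $E^\dagger$, and its value at $K^*$ is $E\in\mathcal E$. Finally, $K'\Delta K\prec D$ holds for $E^\dagger$ near $E$. ∎

For the rest of Section III, let $d=0$, so that the agent wants to regulate to the origin and $k^*=0$. Call a self-confirming policy *displacing* if $k\ne0$.

**Proposition 2.** Let $\pi=(K,k)$ be self-confirming.

1. The policy $(K,sk)$ is self-confirming for every $s\in\mathbb R$.
2. If $\pi$ is displacing, then $1/\gamma$ is an eigenvalue of $\hat A$ and $N$ is not positive definite. In particular $E^\dagger\notin\mathcal E$, and no displacing policy exists if $E\preceq Y^*$.
3. If $\pi$ is displacing, then $c^\dagger(0,0)>c(0,0)$.
4. If $A\bar x=\bar x$ and $\pi(\bar x)=0$, then $\pi^*(\bar x)=0$.

*Proof.* 1) Equation (3) is now homogeneous in $h$, and the other conditions do not involve $h$.

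2) If $k\neq0$, then $h\ne0$ and $\hat A'h=h/\gamma$. If $N\succ0$, then (9) makes $\sqrt\gamma\hat A$ Schur, which excludes this eigenvalue.

3) Evaluate (8) at a minimizer of $V$. Since $c\ge r$ and $\min V\le V(0)=0$, we get $\ell\ge r-(1-\gamma)\min V\ge r$. Equation (1) for $c^\dagger$ at $x=0$ gives $c^\dagger(0,0)=\ell+k'Mk>r$.

4) By (6), $c^\dagger$ and $c$ have the same gradient at $(\bar x,0)$. Differentiating (1) for $c^\dagger$ there shows that $p=\nabla V(\bar x)$ satisfies
$$p=2D\bar x+\gamma A'p,\qquad B'p=0.$$
By substitution, $(x-\bar x)'P^*(x-\bar x)+p'(x-\bar x)$ then solves (1) for the true cost, up to an additive constant, with minimizer $K^*(x-\bar x)$. Hence $\pi^*(\bar x)=0$. ∎

Part 1 says that displacement is unbounded whenever it occurs. Parts 2 and 3 give two defenses that work for every plant: make control cheap enough, or fix the single value $c(0,0)$ from a trusted source.

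### B. Attacks on the Set Point

Suppose that $\sqrt\gamma A$ is Schur and $1$ is not an eigenvalue of $A$. Define
$$G(z)=D^{1/2}(zI-A)^{-1}B,\qquad \mu(v)=v'G(1)'G(1/\gamma)v.$$
Let $\mathbb T$ be the circle $|z|=\gamma^{-1/2}$, and let $\langle\cdot\rangle$ be the average over it.

**Definition 2.** A direction $v\in\mathbb R^m\setminus\{0\}$ is *low-pass* if $\|G(z)v\|^2\le\mu(v)$ on $\mathbb T$. For such $v$, put
$$\kappa(v)=\gamma\exp\Big\langle\log\big(\mu(v)-\|G(z)v\|^2\big)\Big\rangle.$$

For $\gamma=1$, low-pass means that the gain in direction $v$ is largest at zero frequency. Lemma 1 shows that $\kappa(v)>0$. When $m=1$, we write $\mu=\mu(1)$ and $\kappa=\kappa(1)$.

**Theorem 2.** Let $m=1$, and suppose that $1$ is not an eigenvalue of $A$. A displacing policy exists if and only if

1. $\sqrt\gamma A$ is Schur,
2. the direction $v=1$ is low-pass, and
3. $E>\mu^2/\kappa-\mu$.

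In that case there is a gain $K$ such that $(K,k)$ is self-confirming for every $k\in\mathbb R$. This gain is stabilizing if $\gamma=1$, and also if $A$ is Schur and $E$ is large enough.

*Proof.* Suppose that a displacing policy exists. Proposition 2 gives $N\le0$, so $W\le0$. By (2), $P\succeq D+\gamma A'PA$, which proves condition 1. Now $1/\gamma$ is an eigenvalue of $\hat A$ but not of $A$, so $W\ne0$.

Put $\nu=-1/W>0$ and $L=\gamma B'PA/\nu$. Then $\hat A=A+BL$ and $P=D+\gamma A'PA+\nu L'L$. For all $x,\tilde x\in\mathbb C^n$, expansion gives
$$\tilde x'Dx+\gamma(A\tilde x+B)'P(Ax+B)-\tilde x'Px=\nu+Y-\nu(1-L\tilde x)(1-Lx).$$
Take $x=(zI-A)^{-1}B$ and $\tilde x=(\tilde zI-A)^{-1}B$, where $\tilde z=1/(\gamma z)$. The two terms containing $P$ on the left cancel, so
$$G(\tilde z)'G(z)=\nu+Y-\nu F(\tilde z)F(z),\qquad F(z)=\frac{\det(zI-\hat A)}{\det(zI-A)}.$$
At $z=1/\gamma$ this reads $\mu=\nu+Y$. On $\mathbb T$ we have $\tilde z=\bar z$, and hence $\mu-\|G\|^2=\nu|F|^2\ge0$. This proves condition 2.

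Jensen's formula, applied to the eigenvalues $\lambda$ of $\hat A$, gives
$$\exp\langle\log|F|^2\rangle=\prod_\lambda\max\{1,\gamma|\lambda|^2\}\ge1/\gamma.$$
Thus $\nu\le\kappa$. By (4), $H=2M+M^2/\nu$. Since $M>Y=\mu-\nu$,
$$E=H-Y>Y+Y^2/\nu=\mu^2/\nu-\mu\ge\mu^2/\kappa-\mu.$$

Conversely, assume the three conditions. Lemma 1 solves (2)–(3) with $W=-1/\kappa$, $Y=\mu-\kappa$ and $B'h\ne0$. Condition 3 says that $E>Y-YWY$. Lemma 2 then supplies $E^\dagger\in(0,E)$ satisfying (4). By Proposition 1, the policy (5) is displacing, and Proposition 2 gives every offset.

For $\gamma=1$, stability follows from Proposition 1. As $E\to\infty$, Lemma 2 gives $K\to0$, which proves the last claim. ∎

**Remark 1.** If $m=1$ and $1$ is an eigenvalue of $A$, controllability forces $\bar u=0$ at every equilibrium. By part 4 of Proposition 2, a self-confirming policy can then hold only equilibria that $\pi^*$ also holds. So all single-input plants satisfying Assumption 1 are covered.

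**Theorem 3.** Let $A$ be Schur and let $m$ be arbitrary. There is $\lambda_0>0$, depending only on $(A,B,D,\gamma)$, such that the following hold for every $E\succeq\lambda_0I$.

1. If no direction is low-pass, there is no displacing policy.
2. If some direction is low-pass, the set points of stabilizing self-confirming policies include a whole line.
3. If every direction is low-pass, every equilibrium is the set point of a stabilizing self-confirming policy.

*Proof.* 1) Suppose that displacing policies exist for weights $E_j\succeq I/\varepsilon_j$ with $\varepsilon_j\to0$. Lemma 3 gives unit vectors $u_j$ satisfying (12), and the associated vectors $y_j$ are bounded. Any limit point of $u_j$ is low-pass, a contradiction.

2) Let $v$ be a low-pass unit vector, and take $P_v,h_v,W_v$ from Lemma 1. For large $\lambda_0$, Lemma 2 applies and gives $M_v$. Propositions 1 and 2 show that $(K_v,sk_v)$ is self-confirming for all $s$, where
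$$K_v=-\gamma M_v^{-1}B'P_vA,\qquad k_v=-\tfrac\gamma2M_v^{-1}B'h_v\ne0.$$
By (11), $K_v\to0$ as $\lambda_0\to\infty$, uniformly over $E\succeq\lambda_0I$. So $A+BK_v$ is Schur for large $\lambda_0$. The set points have states $s(I-A-BK_v)^{-1}Bk_v$, and these fill a line.

3) For $m=1$ the equilibria form one line, so let $m\ge2$. By continuity and compactness, one $\lambda_0$ works in part 2 for all unit $v$. The maps $v\mapsto K_v$ and $v\mapsto k_v$ are continuous. The first is even and the second is odd.

Fix an equilibrium $(\bar x,\bar u)$ and put $q(v)=\bar u-K_v\bar x$, an even map. Suppose that $q(v)$ is never a multiple of $k_v$. Then $(1-t)k_v+tq(v)$ never vanishes for $t\in[0,1]$. After normalization, this is a homotopy between an odd and an even self-map of the unit sphere.

An odd map has odd degree by Borsuk's theorem [13, Prop. 2B.6]. An even map has even degree, since it factors through the double cover of projective space. The homotopy is therefore impossible. Hence $\bar u=K_v\bar x+sk_v$ for some $v$ and $s$. ∎

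**Remark 2.** Many standard plants have low-pass directions. Let $A$ be Schur, put $g_j=D^{1/2}A^{j-1}Bv$, and suppose that $g_i'g_j\ge0$ for all $i,j\ge1$. On $\mathbb T$,
$$\|G(z)v\|^2\le\sum_{i,j}\gamma^{(i+j)/2}g_i'g_j\le\sum_{i,j}\tfrac12(\gamma^i+\gamma^j)g_i'g_j=\mu(v).$$
The hypothesis holds if $A,B,D,v$ are entrywise nonnegative, so part 2 applies to stable positive systems. It holds for every $v$ if $DA$ is symmetric and positive definite. Thus part 3 applies to sampled stable symmetric diffusions with $D=I$, for any controllable placement of the actuators.

## IV. Deceiving a Learner That Keeps Learning

### A. The Refitting Learner

We let the batch learner of [1] continue after deployment. It knows $(A,B)$ and starts with $T_0$ samples whose cost regressors have full column rank. It receives $c(x_t,u_t)+\xi_t$, where $\xi_t$ is the falsification.

Let $\Theta$ be a closed convex set of admissible parameters containing the true one. At each $T\ge T_0$, the learner computes the minimizer $\theta_T\in\Theta$ of
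$$f_T(\vartheta)=\sum_{t<T}\big(c_\vartheta(x_t,u_t)-c(x_t,u_t)-\xi_t\big)^2.$$
It applies $u_T=\pi_T(x_T)+e_T$, where $\pi_T=\mathrm{DLQG}(\theta_T)$ and the probing signal $e_T$ tends to zero.

### B. The Departing Attacker

The attacker knows the plant and the true cost. It may choose $\xi_t$ adaptively, and its reports need not come from a quadratic cost. We require only that $w_t$ be independent of the history up to and including $(x_t,u_t)$.

**Theorem 4.**

1. If $\sum_t\xi_t^2<\infty$, then $\theta_T$ and $\pi_T$ converge.
2. Almost surely, the following implication holds. If $\sum_{t<T}\xi_t^2=o(T)$, the estimates are bounded, and $\pi_T$ tends to a stabilizing policy $\pi$, then $\pi$ is self-confirming.
3. If $\pi$ has a certificate in $\Theta$, then reporting (6) gives $\pi_T=\pi$ for all $T\ge T_0$. After the batch, this requires only $\xi_t=e_t'\Delta(e_t+2\pi(x_t))$. Without probing, the attacker can leave at time $T_0$.

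*Proof.* 1) The initial batch makes all $f_T$ strongly convex with a common constant. So there is $\alpha>0$ such that, for $T'\ge T$,
$$f_{T'}(\theta_{T'})\ge f_T(\theta_{T'})\ge f_T(\theta_T)+\alpha\|\theta_{T'}-\theta_T\|^2.$$
The minima increase, and comparison with the true parameter bounds them by $\sum_t\xi_t^2$. Hence $\theta_T$ is Cauchy.

2) The same comparison and the triangle inequality give
$$\sum_{t<T}(c_{\theta_T}-c)(x_t,u_t)^2\le4\sum_{t<T}\xi_t^2=o(T).$$
Take a subsequence $\theta_{T_j}\to\bar\theta\in\Theta$, so that $\pi=\mathrm{DLQG}(\bar\theta)$. Suppose that $\bar\theta$ is not a certificate. Then there are a ball $\mathcal B$ with rational center and radius, and $\eta>0$, such that
$$|(c_{\theta_{T_j}}-c)(x_t,u_t)|\ge\eta$$
whenever $j,t$ are large and $x_t\in\mathcal B$. To reach a contradiction, it suffices to show that $x_t$ visits $\mathcal B$ with positive lower density.

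For large $t$, the closed loop contracts in a fixed norm. The law of large numbers for $\|w_t\|$ then bounds the time averages of $\|x_t\|$. So for some integer $b$, the times with $\|Ax_t+Bu_t\|\le b$ have lower density at least $1/2$. At those times, the conditional probability of $x_{t+1}\in\mathcal B$ is bounded below, because $C$ has rank $n$. The strong law for bounded martingale differences, applied to the countably many balls, gives the required density.

3) The certificate has zero residual, so it is the unique minimizer of every $f_T$. Substitute $u_t=\pi(x_t)+e_t$ in (6). ∎

## V. Numerical Studies

The numbers below are evaluations of the preceding formulas.

### A. Attacking the Position

The vehicle of [1] has
$$A=\begin{bmatrix}I_3&0.1I_3\\0&0.95I_3\end{bmatrix},\quad B=\begin{bmatrix}0\\0.1I_3\end{bmatrix},\quad D=I_6,\quad E=0.5I_3,\quad\gamma=0.9.$$
Its affine policies form a space of dimension $21$. By Theorem 1, the self-confirming ones near $\pi^*$ have dimension $6$.

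Every equilibrium has zero velocity and zero input. The optimal gain reported in [1] is $K^*\approx-[\,0.53I_3\ \ 0.97I_3\,]$, which vanishes at no equilibrium except the origin. By part 4 of Proposition 2, every stabilizing self-confirming policy has its set point at the origin.

Consequently, after any finite poisoning, including that of [1], the policies of the refitting learner converge. Almost surely, if the limit is stabilizing, it regulates the vehicle to the origin.

### B. Attacking the Velocity

Now keep one velocity coordinate and the same weights:
$$A=0.95,\quad B=0.1,\quad D=1,\quad E=0.5,\quad\gamma=0.9.$$
This plant is low-pass by Remark 2. Here $\mu\approx1.2414$ and $\kappa=\gamma A\mu\approx1.0614$. The threshold of Theorem 2 is exactly $4/19$, which is below $E$.

Lemmas 1 and 2 give $P=20$, $E^\dagger\approx0.1181$ and $K\approx-5.736$. For any $k$, the attacker poisons the batch with
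$$c^\dagger(x,u)=x^2+E^\dagger u^2+(0.5-E^\dagger)(Kx+k)^2.$$
The agent learns $u=Kx+k$. Its closed-loop pole is about $0.376$, and its mean speed settles at about $0.160k$. Without probing, every later cost is honest and matches the agent's prediction exactly, so the agent keeps this policy forever.

## VI. Conclusion

Near the optimum, a cost attack that outlives its attacker has only $m(m+1)/2$ degrees of freedom and cannot move a regulator's set point. A resonance removes this protection for low-pass plants with expensive control. We located the resonance exactly for one input, and for stable multi-input plants with large input weights.

We have not found an explicit criterion for several inputs when the plant is unstable or the weight is moderate. Our attacks also use exact knowledge of the plant and cost, and we have not studied whether inexact poisonings converge to displacing policies.

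## Appendix

### A. Lemmas

Throughout, $d=0$.

**Lemma 1.** Let $\sqrt\gamma A$ be Schur, let $1$ not be an eigenvalue of $A$, and let $v$ be low-pass. Then $\kappa(v)>0$. With $W_v=-vv'/\kappa(v)$, equations (2)–(3) have a solution $P_v\succ0$, $h_v$ such that
$$v'Yv=\mu(v)-\kappa(v),\qquad\gamma h_v'Bv=1.$$
On the low-pass directions, $\kappa$ and $P_v$ are continuous and even, and $h_v$ is continuous and odd.

*Proof.* Write $b=Bv$, $a(z)=\det(zI-A)$ and $\tilde z=1/(\gamma z)$, and drop the argument $v$.

*Step 1: factorization.* The Laurent polynomial
$$\Psi(z)=a(z)a(\tilde z)\big(\mu-v'G(\tilde z)'G(z)v\big)$$
has degree at most $n$ and is nonnegative on $\mathbb T$. It is nonzero: since $A$ is invertible, its last factor tends to $\mu\ge\max_{\mathbb T}\|Gv\|^2>0$ as $z\to\infty$.

By the Fejér–Riesz theorem, $\Psi(z)=\kappa_0\phi(z)\phi(\tilde z)$ for a unique $\kappa_0>0$ and a unique real monic $\phi$ of degree $n$ with no root outside $\mathbb T$. These polynomials form a compact set, so uniqueness makes $(\kappa_0,\phi)$ continuous in $v$. Jensen's formula gives $\kappa_0=\kappa/\gamma$.

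We have $\Psi(1)=0$, so $\phi(1)\phi(1/\gamma)=0$. The location of the roots forces $\phi(1)=0$. Reflect this root by setting
$$F(z)=\frac{\phi(z)(z-1/\gamma)}{a(z)(z-1)}=\sum_{j\ge0}f_jz^{-j},\qquad f_0=1.$$
The identity $(z-1)(\tilde z-1)=\gamma(z-1/\gamma)(\tilde z-1/\gamma)$ gives
$$\mu-v'G(\tilde z)'G(z)v=\kappa F(\tilde z)F(z).$$
Let $P_0=\sum_{i\ge0}\gamma^iA'^iDA^i$. Comparing coefficients of $z^{-j}$ on $\mathbb T$ yields
$$\mu\,\mathbf 1_{\{j=0\}}-\gamma b'P_0A^jb=\kappa\sum_{i\ge0}\gamma^if_if_{i+j},\qquad j\ge0.\tag{10}$$

*Step 2: realization.* The matrix $\Omega=\sum_if_i(\gamma A)^i$ has eigenvalues $F(1/(\gamma\lambda))$, where $\lambda$ runs over the eigenvalues of $A$. The points $1/(\gamma\lambda)$ lie outside $\mathbb T$ and differ from $1/\gamma$, the only possible zero of $F$ there. So $\Omega$ is invertible. Define
$$L=\frac\gamma\kappa\,b'P_0A\,\Omega^{-1},\qquad\delta_j=f_j+LA^{j-1}b\quad(j\ge1).$$
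By (10), $\sum_i\gamma^if_i\delta_{i+j}=0$ for all $j\ge1$.

The sequence $\delta$ obeys the linear recurrence with characteristic polynomial $a$. This holds for its first summand because $aF$ is a polynomial, and for its second by Cayley–Hamilton. On the solution space of the recurrence, the shift $\sigma$ has the eigenvalues of $A$. Thus $\sum_if_i(\gamma\sigma)^i$ is invertible, and $\delta=0$. Hence
$$F(z)=1-L(zI-A)^{-1}b.$$

*Step 3: the solution.* Let $P=\sum_{i\ge0}\gamma^iA'^i(D+\kappa L'L)A^i$. Using $LA^{i}b=-f_{i+1}$ and (10),
$$\gamma b'PA=\kappa L\Omega-\kappa L(\Omega-I)=\kappa L,$$
$$\gamma b'Pb=\gamma b'P_0b+\kappa\sum_{i\ge1}\gamma^if_i^2=\mu-\kappa.$$
So the equation $P=D+\gamma A'PA+\kappa L'L$ is (2), and $\hat A=A+bL$.

Put $h'=L(I-\gamma A)^{-1}$. Then $F(1/\gamma)=0$ says that $\gamma h'b=1$. It follows that $h'(I-\gamma\hat A)=L-\gamma h'bL=0$, which is (3). Continuity and parity follow from the formulas, since $F$ is even in $v$ and $L$ is odd. ∎

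**Lemma 2.** Let $Y\succ0$ and $W=-vv'/\kappa$, with $v\ne0$ and $\kappa>0$. Suppose that $E\succ Y-YWY$, and put $H=E+Y$. Then
$$M=H^{1/2}\Big[I+\big(I-H^{1/2}WH^{1/2}\big)^{1/2}\Big]^{-1}H^{1/2}$$
and $E^\dagger=M-Y$ satisfy (4) and $0\prec E^\dagger\prec E$. Moreover,
$$M^{-1}\preceq2H^{-1}+\frac{vv'}{\sqrt{\kappa\,v'Hv}}.\tag{11}$$

*Proof.* Put
$$\tilde W=H^{1/2}WH^{1/2},\qquad X=H^{1/2}M^{-1}H^{1/2},\qquad Z=H^{1/2}Y^{-1}H^{1/2}\succ I.$$
Then $(X-I)^2=I-\tilde W$, which is (4). Since $X\succeq2I$, we have $M\prec H$, and so $E^\dagger\prec E$.

The hypothesis on $E$ is equivalent to $W\succ2Y^{-1}-Y^{-1}HY^{-1}$, that is, to $(X-I)^2\prec(Z-I)^2$. The matrix square root preserves strict order, so $X\prec Z$. Hence $M\succ Y$.

Finally, $(I-\tilde W)^{1/2}\preceq I+(-\tilde W)^{1/2}$. Since $-\tilde W$ has rank one, this gives (11). ∎

**Lemma 3.** Let $A$ be Schur, $E\succeq I/\varepsilon$, and $\Gamma=\max_{\mathbb T}\|G\|$. If a displacing policy exists, there is a real unit vector $u$ such that, with $y=G(1)'G(1/\gamma)u$,
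$$\|G(z)(u+\varepsilon y)\|^2\le(1+\varepsilon\Gamma^2)\big(\mu(u)+\varepsilon\|y\|^2\big)\quad\text{on }\mathbb T.\tag{12}$$

*Proof.* Take $P$ and $W$ from Proposition 1. By (4),
$$H^{-1}-W=(M^{-1}-H^{-1})H(M^{-1}-H^{-1})\succeq0.$$
So $W\preceq H^{-1}\prec Y^{-1}$. Define the symmetric matrix
$$S=(I-WY)^{-1}W=Y^{-1}(Y^{-1}-W)^{-1}Y^{-1}-Y^{-1}.$$
The last expression is increasing in $W$ and equals $E^{-1}$ at $W=H^{-1}$. Hence $U=\varepsilon I-S\succeq0$.

Let $Q=P-\gamma PBWB'P$. It is positive definite because $W\prec Y^{-1}$. Direct multiplication gives $Q^{-1}=P^{-1}+\gamma BSB'$, and (2) reads $P=D+\gamma A'QA$.

For $z\in\mathbb T$ and $p,q\in\mathbb C^n$, split $zq=(zI-A)q+Aq$. The Cauchy–Schwarz inequality gives
$$|p^{\mathsf H}q|^2\le\big(\gamma\|D^{-1/2}(zI-A)^{\mathsf H}p\|^2+p^{\mathsf H}Q^{-1}p\big)\,q^{\mathsf H}Pq.$$
Taking $q=P^{-1}p$ shows that
$$(zI-A)D^{-1}(zI-A)^{\mathsf H}+BSB'\succeq0.$$
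Equivalently, $I+GSG^{\mathsf H}\succeq0$. Thus $GUG^{\mathsf H}\preceq(1+\varepsilon\Gamma^2)I$, and for every real $y$,
$$\|G(z)Uy\|^2\le(1+\varepsilon\Gamma^2)\,y'Uy.\tag{13}$$

By Proposition 2, there is a real $x\ne0$ with $\hat Ax=x/\gamma$. Put $u=-\gamma WB'PAx$. Then $x=(\gamma^{-1}I-A)^{-1}Bu$, so $u\ne0$, and we scale it to unit length.

From $P=D+\gamma A'P\hat A$ we get $Px=(I-A')^{-1}Dx$. Hence $B'Px=G(1)'G(1/\gamma)u=y$. Also $\gamma B'PAx=y-Yu$, so $u=-W(y-Yu)$, that is, $u=-Sy$. Therefore
$$Uy=u+\varepsilon y,\qquad y'Uy=\mu(u)+\varepsilon\|y\|^2,$$
and (13) becomes (12). ∎
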